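\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{Bandit Fair Allocation Reduces to Bandit Welfare Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study repeated allocation with bandit feedback when the goal is a fair vector of cumulative utilities, as in the bandit max-min fair allocation problem of Harada, Ito and Sumita. The valuations, the constraints and the side information may be arbitrary.

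Our first result is a polynomial-time black-box reduction. Suppose that every \emph{fixed} weighted average of the $n$ agents' utilities can be learned with regret $\rho(\tau)\ge\sqrt{\tau}$ in $\tau$ rounds. Then max-min fairness can be learned with regret $\tO(n\rho(T/n))$ in $T$ rounds. In particular, $\sqrt T$ regret is preserved, whereas the standard reductions to fixed weights give $T^{3/4}$ or $T^{2/3}$. The given learner need not be optimistic or robust to changing rewards. The same bound holds for every monotone quasi-concave welfare function, for the core, and for long-term constraints. With a larger polynomial factor in $n$, it holds at all rounds simultaneously.

Our second result is a matching lower bound. It determines, up to logarithmic factors and for all $n$ and $T$, how much harder fairness can be to learn than welfare. For $\rho(\tau)=\sqrt{K\tau}$, the worst-case max-min regret is $\widetilde\Theta(\min\{\sqrt{nKT},\,K^{1/4}T^{3/4},\,T\})$.
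\end{abstract}

\section{Introduction}

In this paper, we ask whether learning to be fair in the long run is harder than learning to maximize a sum of rewards. The question arises from the \emph{bandit max-min fair allocation} (BMMFA) problem of Harada, Ito and Sumita~\cite{HIS}. There, a rental service hands out $m$ items to $n$ users in each of $T$ rounds, learns their tastes from their reports, and is judged by the total utility of the worst-off user. For additive valuations with a report on each item, they obtain regret $\tO(m\sqrt T)$.

A real service departs from this model in many ways. Tastes depend on the season, items complement each other, and a user may rate only the bundle as a whole. For many such models, a good algorithm for maximizing a sum of rewards is already known. Must a fair algorithm be designed from scratch for each of them?

We consider the following general form of the problem. In round $t$, an algorithm picks an action from an arbitrary set and observes a random utility vector $X^t\in[0,1]^n$, whose unknown distribution depends only on the action. It aims to maximize $\min_i\sum_tX^t_i$. It may use a \emph{welfare learner}: a subroutine that takes a probability vector $q$ and has regret $\rho(\tau)$ over $\tau$ rounds for the scalar reward $\ip{q}{X^t}$. Nothing else is known about the environment.

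The difficulty is that the right weights are unknown, and a welfare learner must be restarted whenever they change. Suppose that $\rho(\tau)=\sqrt\tau$. If we update the weights multiplicatively $k$ times, the regret bound is about $\sqrt{kT}+T/\sqrt k$, which is at best $T^{3/4}$. A cutting-plane method needs only $\tO(n)$ weight vectors to find an $\epsilon$-optimal lottery. However, each of them takes $\epsilon^{-2}$ rounds, and those rounds may be very unfair. This gives $n\epsilon^{-2}+\epsilon T$, which is at best $n^{1/3}T^{2/3}$.

\subsection{Our Contributions}

We show that the exponent of $T$ never has to increase.
\begin{itemize}
\item Any welfare learner yields max-min regret $\tO(n\rho(T/n)+\sqrt{nT})$ (Theorem~\ref{thm:main}). The reduction starts the learner $\tO(n)$ times, runs in polynomial time, and preserves approximation factors. It also covers Nash welfare, all $p$-means with $p\le1$, the core, and knapsack constraints. For these goals, regret is the amount that must be added to every agent's total to reach the goal.
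\item For exact learners, regret $\mathrm{poly}(n)\cdot\tO(\rho(T)+\sqrt T)$ can be guaranteed at every round up to $T$ simultaneously (Theorem~\ref{thm:anytime}).
\item Let $\rho(\tau)\ge\sqrt\tau$ be concave. Over all problems with welfare regret at most $\rho$, the worst max-min regret is, up to logarithmic factors,
\begin{equation}\label{eq:Gamma}
\Gamma_\rho(n,T)=\max_{k\in\{1,\dots,\min\{n,T\}\}}\ \min\bigl\{k\rho(T/k),\ T/\sqrt k\bigr\}
\end{equation}
(Theorem~\ref{thm:lower}). The lower bound applies to all algorithms, black-box or not.
\end{itemize}
As one application, contextual BMMFA and contextual bandits with knapsacks have $\sqrt T$ regret using only polylogarithmically many (in $T$) calls to an \emph{offline} regression oracle.

\paragraph{Upper Bound}
Our main algorithm explores and then commits, but it wastes none of its exploration. It runs the learner in $O(n\ln T)$ blocks, and we prove that the blocks form a nearly optimal schedule once each is reweighted by a factor \emph{between $1$ and $2$}. The rounds already played are therefore part of a fair schedule, and the remaining rounds complete it by replaying old actions.

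To find such blocks, we keep a log-concave density on the weight vectors, and give the learner its mean. We interrupt the learner as soon as the value of its output varies enough under this density. The option of replaying the block then shrinks a potential function by a constant factor, which pays for the restart.

\paragraph{Lower Bound}
We build $k$ independent search problems whose utilities are arranged by a Hadamard matrix. For fixed weights it is enough to solve one of them. A fair algorithm has to divide its time almost equally among all $k$.

\subsection{Relation to Earlier Reductions}

The general methods that we know to give $\sqrt T$ regret for such objectives ask more of the scalar learner than we do.

The first method is optimism. It is used for bandits with knapsacks~\cite{BKS}, for concave rewards~\cite{AD}, and for BMMFA~\cite{HIS}. Sankararaman and Slivkins~\cite{SS} turn it into a reduction, which requires confidence bounds whose widths have a small sum.

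The second method is the primal--dual reduction of Immorlica, Sankararaman, Schapire and Slivkins~\cite{ISSS}; see also Kesselheim and Singla~\cite{KeS}. This is the closest earlier work. It is a black box, but it changes the weights in every round. Its learner must therefore withstand an adaptive adversary even when the environment is stochastic. Learners based on elimination or on offline regression come with no such guarantee. Agrawal, Devanur and Li~\cite{ADL} handle one purely stochastic learner by redesigning it from the inside.

Reductions to fixed weights are known for optimization and sample complexity. Kawase and Sumita~\cite{KaS} compute max-min fair lotteries from a welfare oracle, and \cite{MBDDS,ZODS} give analogous reductions in reinforcement learning. These results control the final lottery, but not the utility received while searching for it.

\subsection{Other Related Work}

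Our analysis borrows several ideas. Querying the mean of a log-concave measure is the center-of-gravity method~\cite{BV}. Recovering a lottery from cutting planes is the idea behind accuracy certificates~\cite{NOR}; the new requirement here is that the certificate be nearly proportional to the time already spent. The volume argument in Lemma~\ref{lem:weights} is the usual one for continuous exponential weights~\cite{HAK}. Steering toward an average of target points comes from approachability~\cite{Bla,BS}. Our lower bound is in the spirit of the iteration bounds of Klein and Young~\cite{KY}.

Other work on fair bandit learning concerns per-round Nash welfare~\cite{ZVL} and envy-freeness constraints~\cite{PSZ}. Bandit welfare maximization with submodular valuations is studied in~\cite{PJA}.

\section{Model}

An instance consists of $n\ge2$ agents, a set $\cA$ of actions, a horizon $T\ge2$, and unknown distributions $(D_a)_{a\in\cA}$. In round $t$, the algorithm picks $a^t\in\cA$ and observes a fresh sample from $D_{a^t}$. The sample consists of a utility vector $X^t\in[0,1]^n$ and arbitrary side information. We write $X=\sum_{t=1}^TX^t$. Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $\Delta$ is the probability simplex in $\mathbb R^n$.

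BMMFA is the case where actions are allocations, utilities are divided by $m$, and the side information lists the item values. If each round has an i.i.d.\ context, or is an episode of a Markov decision process, then an action is a randomized policy.

Let $\mu(a)$ be the mean utility vector of $a$, and let $\cK$ be the closed convex hull of $\{\mu(a):a\in\cA\}$. Define
\[
h(q)=\max_{u\in\cK}\ip qu,\qquad P^*=\max_{u\in\cK}\min_iu_i,\qquad R_T=TP^*-\E\bigl[\min_iX_i\bigr].
\]
Every policy has $\E[X]/T\in\cK$. Thus $TP^*$ bounds $\E[\min_iX_i]$ even for policies that know the distributions, and $mR_T$ bounds the regret of~\cite{HIS}.

\begin{definition}\label{def:learner}
Let $\alpha\in(0,1]$. A \emph{welfare learner} with factor $\alpha$ and regret $\rho\ge0$ takes $q\in\Delta$, a horizon $\tau$ and $\delta\in(0,1)$. With probability at least $1-\delta$, its actions satisfy
\begin{equation}\label{eq:learner}
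t\alpha h(q)-\sum_{s=1}^t\ip q{\mu(a^s)}\le\rho(\tau,\delta)\qquad\text{for all }0\le t\le\tau.
\end{equation}
\end{definition}

For $\alpha=1$, the left side is nondecreasing in $t$, so this is an ordinary regret bound at time $\tau$. A bound in expectation is also enough, by an argument similar to that of~\cite{CDP}.

\begin{lemma}\label{lem:boost}
Suppose that the maximum over $t$ of the left side of~\eqref{eq:learner} has expectation at most $\rho_0(\tau)$ for some algorithm. Then there is a welfare learner with $\rho(\tau,\delta)=O((\rho_0(\tau)+\sqrt\tau)\ln(2/\delta))$.
\end{lemma}
\begin{proof}
Put $b=4\rho_0(\tau)+2\sqrt\tau$. Call a run \emph{good} if its realized reward $G_t=\sum_{s\le t}\ip q{X^s}$ is at least $t\alpha h(q)-b$ for all $t\le\tau$. By the inequalities of Markov and Kolmogorov, a run is good with probability at least $1/2$.

Keep $k=\lceil\log_2(2/\delta)\rceil$ independent runs. In each round, advance one with the largest index $(G_t+b)/t$, where $t$ is its own clock and the index is $\infty$ at $t=0$. With probability at least $1-\delta/2$ some run is good, and then the largest index is always at least $\alpha h(q)$. Each run thus has $G_t\ge t\alpha h(q)-b$ just before it is advanced, and $G_t\ge t\alpha h(q)-b-1$ at all times. The total realized regret is at most $k(b+1)$. By the maximal Azuma inequality, replacing realized rewards by means costs at most $\sqrt{2\tau\ln(2/\delta)}$, except with probability $\delta/2$.
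\end{proof}

We describe a fairness goal by the utility vector that it would ask for if it knew only an upper bound $b$ on one weighted welfare.

\begin{definition}
A \emph{target rule} is a known map $\zeta:\Delta\times(0,\infty)\to[0,1]^n$ with $\ip q{\zeta(q,b)}\le b$. Its \emph{target set}, which depends on the unknown instance, is
\[
U=\operatorname{conv}\{\zeta(q,b):q\in\Delta,\ b>0,\ b\ge\alpha h(q)\}.
\]
An outcome has \emph{shortfall at most $R\ge0$} if $X\ge Tz-R\one$ for some $z\in U$.
\end{definition}

\begin{lemma}\label{lem:targets}
For each statement below, there is a target rule under which shortfall at most $R$ implies the statement.
\begin{enumerate}
\item[(a)] \emph{Max-min fairness:} $\min_iX_i\ge\alpha TP^*-R$.
\item[(b)] \emph{General welfare:} $W((X+R\one)/T)\ge\max_{u\in\cK}W(\alpha u)$, where $W:[0,\infty)^n\to[-\infty,\infty)$ is a given nondecreasing, quasi-concave, upper semicontinuous function.
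\item[(c)] \emph{The core:} there are no $u\in\cK$ and nonempty coalition $C\subseteq[n]$ with $\frac{|C|}{n}\alpha Tu_i>X_i+R$ for all $i\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\zeta(q,b)=\min\{b,1\}\one$. Since $h(q)\ge P^*$, every $z\in U$ is at least $\alpha P^*\one$.

For (b), let $\zeta(q,b)$ maximize $W$ over $\{z\in[0,1]^n:\ip qz\le b\}$. If $b\ge\alpha h(q)$, this set contains $\alpha\cK$, so $W(\zeta(q,b))\ge\max_{u\in\cK}W(\alpha u)$. Quasi-concavity extends the inequality to $U$, and monotonicity gives the claim.

For (c), use the rule of (b) with $W(z)=\prod_iz_i$, following the link between Nash welfare and the core~\cite{FGM}. The maximizer $z$ is positive because $b>0$. If $b\ge\alpha h(q)$, first-order optimality of $\ln W$ gives $\sum_i\alpha u_i/z_i\le n$ for all $u\in\cK$. This condition is convex in $z$, so it holds on $U$. A coalition as in (c) would have $\alpha u_i/z_i>n/|C|$ for all $i\in C$, which contradicts it.
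\end{proof}

\section{Algorithm}

In this section, we present the reduction for a given welfare learner, target rule and $\delta\in(0,1)$. Its parameters are
\begin{gather*}
J=\lceil10^6n\ln T\rceil,\qquad\tau=\lfloor T/(2J)\rfloor,\qquad\nu=\sqrt{2\tau\ln(6nJ/\delta)},\\
r=\rho(\tau,\delta/(3J))+\nu,\qquad\theta=256r,\qquad\eta=1/(2\cdot10^6r).
\end{gather*}
Here $J$ is the number of blocks, $\tau$ is their maximum length, and $r$ bounds the error of one block. The constants are not optimized. We assume $T\ge2J$, since otherwise every outcome has shortfall at most $T<2J$. In particular, $r\ge1$.

Block $j$ lasts $t_j$ rounds, collects the utility vector $S_j$, and selects a target $z_j$. Its \emph{surplus} is $Y_j=S_j-t_jz_j$. Let
\[
\psi(x)=\max\{x,2x\},\qquad\phi_j(q)=\sum_{k=1}^j\psi(\ip q{Y_k}),\qquad\phi_0=0.
\]
The function $\psi$ gives the value of a block when we may repeat it once. Let $\pi_j$ be the distribution on $\Delta$ with density proportional to $e^{-\eta\phi_{j-1}}$. It is log-concave because $\psi$ is convex. Let $\bar q_j$ be its mean, and let $\sigma_j(y)$ be the standard deviation of $\ip qy$ for $q\sim\pi_j$.

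The algorithm uses a point $q_j\in\Delta$ and a seminorm $\|\cdot\|_j$ such that
\begin{equation}\label{eq:moments}
|\ip{q_j-\bar q_j}y|\le\sigma_j(y)/64,\qquad\sigma_j(y)/2\le\|y\|_j\le\sigma_j(y)\qquad\text{for all }y\in\mathbb R^n.
\end{equation}
One may take $q_j=\bar q_j$ and $\|\cdot\|_j=\sigma_j$. The tolerance serves only to allow sampling (Remark~\ref{rem:time}).

\begin{algorithm}[htb]
\caption{Reduction to a welfare learner}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,J$}
\STATE Compute $q_j$ and $\|\cdot\|_j$. Start a new copy of the learner with input $(q_j,\tau,\delta/(3J))$.
\STATE After its $t$-th round, let $S(t)$ be its total utility vector and let $z(t)=\zeta\bigl(q_j,(\ip{q_j}{S(t)}+r)/t\bigr)$.
\STATE Stop it at the first $t$ such that $\|S(t)-tz(t)\|_j\ge\theta$ or $t=\tau$. Set $t_j=t$, $S_j=S(t)$, $z_j=z(t)$.
\STATE If $\|S_j-t_jz_j\|_j>\theta+1$, move $z_j$ toward $z(t_j-1)$ until $\|S_j-t_jz_j\|_j=\theta+1$.\label{line:move}
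\STATE Set $Y_j=S_j-t_jz_j$.
\ENDFOR
\STATE Find $w\in[1,2]^J$ maximizing the smallest coordinate of $\sum_jw_jY_j$.\label{line:lp}
\STATE Set $T_0=\sum_jt_j$ and $N=\sum_jw_jt_j$.
\FOR{$t=T_0+1,\dots,T$}
\STATE Draw $s\le T_0$, giving each round of block $j$ probability $\dfrac{Tw_j/N-1}{T-T_0}$. Play $a^s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $T_0\le T/2$ and $N\le2J\tau\le T$, the numbers in the last loop are nonnegative. They sum to one by the definition of $N$.

\section{Regret Analysis}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
For every welfare learner and target rule, with probability at least $1-\delta$, Algorithm~\ref{alg:main} has shortfall at most
\[
R=34Jr=O\Bigl(n\ln T\cdot\rho\bigl(\tau,\delta/(3J)\bigr)+\sqrt{nT\ln T\,\ln(nT/\delta)}\Bigr),
\]
where $\tau=\Theta(T/(n\ln T))$. In particular, each guarantee of Lemma~\ref{lem:targets} can be achieved with this $R$.
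\end{theorem}

We first record what the stopping rule ensures. Lemmas~\ref{lem:block} and~\ref{lem:weights} hold in every execution, whatever the learner does.

\begin{lemma}\label{lem:block}
Line~\ref{line:move} is well defined. Every block satisfies $\ip{q_j}{Y_j}\ge-2r$ and $\sigma_j(Y_j)\le4\theta$. If $t_j<\tau$, then $\sigma_j(Y_j)\ge\theta$.
\end{lemma}
\begin{proof}
Write $t=t_j$, and note that $\|y\|_j\le\sigma_j(y)\le\|y\|_\infty$. If $t=1$, then $\|S(1)-z(1)\|_j\le1$ and line~\ref{line:move} does nothing. If $t\ge2$, the vector $S(t)-tz(t-1)$ differs from $S(t-1)-(t-1)z(t-1)$ by a vector in $[-1,1]^n$. Its seminorm is therefore below $\theta+1$, and the required point of the segment exists by continuity. In all cases $\|Y_j\|_j\le\theta+1$, and $\|Y_j\|_j\ge\theta$ if $t<\tau$. The bounds on $\sigma_j(Y_j)$ follow from~\eqref{eq:moments}.

By the definition of a target rule, $\ip{q_j}{S(s)-sz(s)}\ge-r$ for all $s\le t$. Hence $\ip{q_j}{S(t)-tz}\ge-r-1\ge-2r$ for $z=z(t)$, for $z=z(t-1)$, and for all points between them.
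\end{proof}

The next lemma shows that the option to repeat a block gains an amount of first order in its standard deviation, while the loss from exponential weighting is of second order.

\begin{lemma}\label{lem:logconcave}
Let $\xi$ be a real log-concave random variable with mean $0$ and standard deviation $\sigma$. If $\eta\sigma\le1/1500$, then $\E[e^{-\eta\psi(\xi)}]\le e^{-\eta\sigma/16}$.
\end{lemma}
\begin{proof}
The case $\sigma=0$ is trivial, and by scaling we may assume $\sigma=1$. Then the density of $\xi$ is at most $1$, and $\Pr[|\xi|>s]\le e^{1-s}$ for all $s\ge0$ \cite[Lemmas 5.5 and 5.17]{LV07}. Since $\psi(x)=\frac32x+\frac12|x|$, we get
\[
\E[\psi(\xi)]=\tfrac12\E|\xi|\ge\tfrac12\int_0^{1/2}(1-2s)\,ds=\tfrac18,\qquad
\E[\xi^2e^{|\xi|/2}]\le\int_0^\infty\Bigl(2s+\frac{s^2}2\Bigr)e^{1-s/2}\,ds=16e<44.
\]
Taylor's theorem gives $e^{-\eta\psi(x)}\le1-\eta\psi(x)+2\eta^2x^2e^{\eta|x|}$. Therefore $\E[e^{-\eta\psi(\xi)}]\le1-\eta/8+88\eta^2\le1-\eta/16$.
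\end{proof}

Let $F$ be the number of blocks of full length $\tau$.

\begin{lemma}\label{lem:weights}
The vector $w$ of line~\ref{line:lp} satisfies $\sum_jw_jY_j\ge(2rJ-8rF)\one$.
\end{lemma}
\begin{proof}
Let $\Phi(j)$ be the mean of $e^{-\eta\phi_j}$ under the uniform distribution on $\Delta$. Then $\Phi(0)=1$ and
\[
\Phi(j)/\Phi(j-1)=\E_{q\sim\pi_j}\bigl[e^{-\eta\psi(\ip q{Y_j})}\bigr].
\]
Put $\sigma=\sigma_j(Y_j)$ and $\xi=\ip{q-\bar q_j}{Y_j}$. As an affine image of a log-concave vector, $\xi$ is log-concave. By Lemma~\ref{lem:block} and~\eqref{eq:moments}, we have $\eta\sigma\le4\eta\theta<1/1500$ and $\ip q{Y_j}\ge\xi-2r-\sigma/64$. The function $\psi$ is nondecreasing and $2$-Lipschitz, so Lemma~\ref{lem:logconcave} yields
\[
\ln\frac{\Phi(j)}{\Phi(j-1)}\le2\eta\Bigl(2r+\frac\sigma{64}\Bigr)-\frac{\eta\sigma}{16}=\eta\Bigl(4r-\frac\sigma{32}\Bigr).
\]
This is at most $4\eta r$ for every block. If $t_j<\tau$, then $\sigma\ge256r$ and it is at most $-4\eta r$. Hence
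\begin{equation}\label{eq:Phi}
\ln\Phi(J)\le-4\eta r(J-2F).
\end{equation}

Let $q^\circ$ minimize $\phi_J$ on $\Delta$. The function $\phi_J$ is convex and $|\phi_J|\le2T_0\le T$. Thus $\phi_J\le\phi_J(q^\circ)+2$ on the set $(1-\frac1T)q^\circ+\frac1T\Delta$, which has relative volume $T^{-(n-1)}$. Since $e^{2\eta}\le T$, it follows that $\Phi(J)\ge T^{-n}e^{-\eta\phi_J(q^\circ)}$. With~\eqref{eq:Phi} and the choice of $J$, this gives
\[
\phi_J(q^\circ)\ge4r(J-2F)-\frac{n\ln T}\eta\ge2rJ-8rF.
\]
Finally, $\psi(x)=\max_{w\in[1,2]}wx$. By the minimax theorem,
\[
\phi_J(q^\circ)=\min_{q\in\Delta}\max_{w\in[1,2]^J}\Bigl\langle q,\sum_jw_jY_j\Bigr\rangle=\max_{w\in[1,2]^J}\min_i\Bigl(\sum_jw_jY_j\Bigr)_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call the execution \emph{clean} if every prefix of every block satisfies~\eqref{eq:learner} and $\|\sum_s(X^s-\mu(a^s))\|_\infty\le\nu$. Conditional on the history before it, a block is a prefix of a $\tau$-round run of the learner with fixed weights. By Definition~\ref{def:learner} and the maximal Azuma inequality, the execution fails to be clean with probability at most
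\[
J\Bigl(\frac\delta{3J}+2ne^{-\nu^2/(2\tau)}\Bigr)=\frac{2\delta}3.
\]

Assume a clean execution. In block $j$ we have $\ip{q_j}{S(t)}+r\ge t\alpha h(q_j)$ for all $t\le t_j$. So every $z(t)$ lies in $U$, and by convexity so do $z_j$ and
\[
\bar z=\frac1N\sum_jw_jt_jz_j.
\]
Let $M_j$ be the sum of $\mu(a^t)$ over block $j$, so that $\|M_j-S_j\|_\infty\le r$. Lemma~\ref{lem:weights} and $w_j\le2$ give
\[
\sum_jw_jM_j\ge N\bar z+\sum_jw_jY_j-2rJ\one\ge N\bar z-8rF\one.
\]
Since $N\ge F\tau$ and $T\le4J\tau$, multiplying by $T/N$ gives
\begin{equation}\label{eq:schedule}
\frac TN\sum_jw_jM_j\ge T\bar z-32Jr\one.
\end{equation}

Conditional on the first $T_0$ rounds, the remaining utility vectors are i.i.d., and their sum has mean $\sum_j(Tw_j/N-1)M_j$. By Hoeffding's inequality, except with probability $\delta/3$, no coordinate of this sum falls below its mean by more than $\sqrt{T\ln(3n/\delta)/2}\le\sqrt J\nu\le Jr$. Adding $\sum_jS_j\ge\sum_jM_j-Jr\one$ and using~\eqref{eq:schedule}, we obtain $X\ge T\bar z-34Jr\one$.
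\end{proof}

\begin{remark}\label{rem:time}
The log-density of $\pi_j$ is explicit, concave and $T$-Lipschitz in the $\ell_1$ norm on $\Delta$. Hence $\pi_j$ can be sampled to total variation error $\epsilon$ in time $\mathrm{poly}(n,T,1/\epsilon)$~\cite{LV06}. One-dimensional log-concave laws have fourth central moment $O(\sigma^4)$. By Chebyshev's inequality in isotropic coordinates, $O(n^2J/\delta)$ samples therefore give an empirical mean as in~\eqref{eq:moments} and an empirical covariance $\widehat\Sigma$ within a factor $2$ of the true one, except with probability $\delta/J$. We can then take $\|y\|_j^2=y^\top\widehat\Sigma y/2$. Line~\ref{line:lp} is a linear program. At the price of an additional failure probability $\delta$, the reduction thus takes time $\mathrm{poly}(n,T,1/\delta)$, apart from the calls to the learner and to $\zeta$.
\end{remark}

\subsection{A Regret Bound for Every Round}

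Algorithm~\ref{alg:main} may be unfair at intermediate times. In this subsection, we remove this drawback at the cost of a higher power of $n$. We redefine
\[
\nu=\sqrt{2T\ln(12n^2T/\delta)},\qquad r=\rho(T,\delta/(3T))+\nu.
\]

\begin{theorem}\label{thm:anytime}
For every welfare learner with $\alpha=1$ and every target rule, there is a polynomial-time reduction with the following property. With probability at least $1-\delta$, for every $t\le T$ there is $\bar z^t\in U$ such that
\[
\sum_{s\le t}X^s\ge t\bar z^t-O\bigl(n^{9/2}r\ln^2(nT)\bigr)\one.
\]
\end{theorem}

Since $U$ is convex, restarting with doubled horizons then removes the need to know $T$.

Put $d=n-1$ and $\kappa=1/(2d^{3/2})$. The algorithm keeps an ellipsoid $E$ in the hyperplane containing $\Delta$, initially the circumscribed ball of $\Delta$. If $E$ has center $c$ and semi-axis vectors $e_1,\dots,e_d$, its \emph{probes} are the $2d$ points $c\pm e_k/(2d)$. We use two facts.
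\begin{itemize}
\item If a halfspace misses a probe, its intersection with $E$ lies in an explicit ellipsoid of volume at most $e^{-\Omega(1/n)}\operatorname{vol}(E)$. This is the shallow-cut step of the ellipsoid method \cite[Section 3.3]{GLS}. To \emph{cut} $E$ is to replace it by that ellipsoid. (If the intersection is empty, any ellipsoid of this volume will do.)
\item If $q\in E$, then $c+\kappa(c-q)$ is a convex combination of the probes. Indeed, $c-q=\sum_k\gamma_ke_k$ with $\|\gamma\|_1\le\sqrt d\,\|\gamma\|_2\le\sqrt d$.
\end{itemize}

The algorithm also keeps a list, initially empty, of triples $(\lambda,z,g)$, where $\lambda$ is a lottery over actions and $z,g\in\mathbb R^n$. Each round selects a target $z^t$ and sets $y^t=X^t-z^t$. Round $t$ computes $q^t\in\Delta$ with $q^t_i\propto\exp(-\sqrt{(\ln n)/T}\sum_{s<t}y^s_i)$ and proceeds as follows.
\begin{enumerate}
\item If some stored triple has $\ip{q^t}g\ge-1/T$, play an action drawn from $\lambda$, set $z^t=z$, and end the round. We call this a \emph{replay round}.
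\item Otherwise, while some probe has a negative coordinate $i$, cut $E$ with $\{q:q_i\ge0\}$. Now all probes, and hence $c$, lie in $\Delta$. An \emph{epoch} consists of the non-replay rounds played with one ellipsoid. Each epoch has its own copy of the learner, with input $(c,T,\delta/(3T))$.
\item Write $c+\kappa(c-q^t)=\sum_p\beta^t_p\,p$ as a convex combination of the probes. Play the copy's next action. If the epoch now has $s$ rounds and total utility vector $S$, set $z^t=\zeta(c,(\ip cS+r)/s)$.
\item For each probe $p$, let $N_p=\sum\beta^{t'}_p$ and $Y_p=\sum\beta^{t'}_py^{t'}$, summing over the rounds $t'$ of the epoch. If $\ip p{Y_p}\ge\nu$ for some $p$, choose one such $p$ and store
\[
\lambda=\bigl(a^{t'}\text{ with probability }\beta^{t'}_p/N_p\bigr),\qquad z=\frac1{N_p}\sum\beta^{t'}_pz^{t'},\qquad g=\frac{Y_p-\nu\one}{N_p}.
\]
Then cut $E$ with $\{q:\ip qg<0\}$, which misses $p$.
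\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
We first bound the number of epochs. Every stored $g$ has $\|g\|_\infty\le2$, because $\nu\le\|Y_p\|_\infty\le N_p$. By induction, $E$ contains every $q\in\Delta$ with $\ip qg<0$ for all stored $g$. In a non-replay round, these points include the set $(1-\frac1{4T})q^t+\frac1{4T}\Delta$. Thus $q^t\in E$, as step~3 requires, and $\operatorname{vol}(E)\ge(4T)^{-d}\operatorname{vol}(\Delta)$ before every cut. Initially $\operatorname{vol}(E)\le d^d\operatorname{vol}(\Delta)$. Hence there are $O(n^2\ln(nT))$ cuts and epochs.

The coefficients $\beta^t_p$ are fixed before $X^t$ is drawn. By Definition~\ref{def:learner}, the maximal Azuma inequality and a union bound over at most $T$ epochs, the following hold at all times with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every copy of the learner satisfies~\eqref{eq:learner};
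\item[(ii)] within every epoch, $\|\sum_t(X^t-\mu(a^t))\|_\infty\le\nu$ and $\|\sum_t\beta^t_p(X^t-\mu(a^t))\|_\infty\le\nu$ for every probe $p$;
\item[(iii)] over the replay rounds, the sum of $\ip{q^t}{X^t}$ is within $\nu$ of the sum of its conditional means.
\end{enumerate}
Assume these events. By (i) and (ii), the number $(\ip cS+r)/s$ in step~3 lies in $[h(c),h(c)+2r/s]$. So all targets lie in $U$, and every prefix of an epoch satisfies
\[
\sum_t\ip c{y^t}\ge-r-2r(1+\ln T).
\]
Throughout an epoch, $\ip p{Y_p}\le\nu+1$ for every probe. Since $\kappa q^t=(1+\kappa)c-\sum_p\beta^t_pp$, every prefix of an epoch also satisfies
\[
\sum_t\ip{q^t}{y^t}=\frac1\kappa\Bigl((1+\kappa)\sum_t\ip c{y^t}-\sum_p\ip p{Y_p}\Bigr)\ge-O(n^{5/2}r\ln T).
\]

By (ii), a stored lottery has mean utility vector at least $z+g$. In a replay round, the conditional mean of $\ip{q^t}{y^t}$ is thus at least $-1/T$. By (iii), these rounds contribute at least $-1-\nu$ in total. Summing over the epochs gives $\sum_{s\le t}\ip{q^s}{y^s}\ge-O(n^{9/2}r\ln^2(nT))$ for every $t$.

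For vectors in $[-1,1]^n$, exponential weights guarantee $\min_i\sum_{s\le t}y^s_i\ge\sum_{s\le t}\ip{q^s}{y^s}-2\sqrt{T\ln n}$ for all $t\le T$ \cite[Theorem 2.2]{CBL}. The theorem follows with $\bar z^t=\frac1t\sum_{s\le t}z^s$.
\end{proof}

\subsection{Extension to Knapsacks and Contexts}

We give two consequences of Theorem~\ref{thm:main} with $\alpha=1$.

\paragraph{Knapsacks}
Suppose that each action earns a reward and consumes $n-1$ resources, all in $[0,1]$. Let $\mathrm{OPT}(B)$ be $T$ times the best mean reward of a lottery that consumes at most $B/T$ of each resource on average, and assume that such a lottery exists. Take the reward as the first utility, and one minus each consumption as the others. Apply Lemma~\ref{lem:targets}(b) with $W(u)=u_1$ if $u_i\ge1-B/T$ for all $i\ge2$, and $W(u)=-\infty$ otherwise. With probability at least $1-\delta$, the total reward is at least $\mathrm{OPT}(B)-R$ and each total consumption is at most $B+R$. No strict feasibility condition is needed.

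If some action consumes nothing and $B>R$, we may run the algorithm with $B-R$ in place of $B$. On the same event, the budget is then respected. Since $\mathrm{OPT}(B-R)\ge(1-R/B)\mathrm{OPT}(B)$, the regret is at most $R(1+\mathrm{OPT}(B)/B)$.

\paragraph{Contexts}
Simchi-Levi and Xu~\cite{SX} consider $K$-armed bandits with i.i.d.\ contexts and rewards in $[0,1]$, whose mean reward function lies in a known finite class $\cF$. Their algorithm FALCON has expected regret $O(\sqrt{K\tau\ln(2|\cF|\tau)})$ and makes $O(\ln\tau)$ calls to an offline least-squares oracle for $\cF$.

If the vector of mean utilities lies in a finite class $\cF$, then the mean of $\ip q{X^t}$ lies in the class $\{\ip qf:f\in\cF\}$, which is no larger. Lemma~\ref{lem:boost} and Theorem~\ref{thm:main} therefore give shortfall
\[
\tO\bigl(\sqrt{nKT\ln(2|\cF|)}\bigr)
\]
for all the goals above, using $\tO(n)$ offline least-squares calls on such classes. The regression-based algorithms for knapsacks in~\cite{HZWXZ,SSF} use an online regression oracle in every round instead.

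In contextual BMMFA, the mean value of item $e$ to agent $i$ in context $x$ is $f^*(x,i,e)$ for an unknown $f^*\in\cF$. For fixed $q$, welfare maximization splits into one $n$-armed contextual bandit per item, and we run FALCON on each. In the original units of utility, this gives max-min regret $\tO(mn\sqrt{T\ln(2|\cF|)})$ with $\tO(mn)$ oracle calls.

\section{Lower Bound}

In this section, we show that the overhead of Theorem~\ref{thm:main} is necessary. Let $\rho:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\rho(\tau)\ge\sqrt\tau$. Call a class of instances \emph{$\rho$-learnable} if, for every $q\in\Delta$ and every $\tau$, some algorithm satisfies $\E[\sum_{s\le\tau}(h(q)-\ip q{\mu(a^s)})]\le\rho(\tau)$ on all instances of the class. Recall $\Gamma=\Gamma_\rho(n,T)$ from~\eqref{eq:Gamma}.

\begin{theorem}\label{thm:lower}
Let $n,T\ge2$.
\begin{enumerate}
\item[(a)] There is a $\rho$-learnable class on which every algorithm has worst-case regret $R_T\ge\Gamma/16$.
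\item[(b)] Every $\rho$-learnable class admits an algorithm with worst-case regret $R_T=O(\Gamma\ln^2(nT))$.
\end{enumerate}
\end{theorem}

The quantity $k\rho(T/k)$ is nondecreasing in $k$ by concavity. So if $\rho(\tau)=o(\tau)$, then $\Gamma=n\rho(T/n)$ for all large $T$. For $\rho(\tau)=\sqrt{K\tau}$ with $K\ge1$, we have $\Gamma=\Theta(\min\{\sqrt{nKT},K^{1/4}T^{3/4},T\})$.

\subsection{The Hard Class}

We prove part (a). Let $k$ attain the maximum in~\eqref{eq:Gamma}. Let $G$ be the power of two in $(k/4,k/2]$, or $G=1$ if $k=1$. Set
\[
L=T/G,\qquad\epsilon=\min\bigl\{\rho(L)/L,\ 1/(4\sqrt G)\bigr\}.
\]
Let $H$ be a $G\times G$ Hadamard matrix whose first row is all ones. Assign two agents to each row $i\ge2$, which is possible because $2(G-1)\le n$. For $g\in[G]$, define $b_g\in[\frac14,\frac34]^n$ by giving the two agents of row $i$ the values $\frac12\pm\frac14H_{ig}$, and all other agents the value $\frac12$.

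The actions form $G$ groups of $\lfloor L\rfloor+1$ actions each. Each group contains one unknown \emph{special} action. The special action of group $g$ yields the utility vector $b_g+\epsilon\one$, and the other actions of the group yield $b_g$. There is no noise. The class consists of all choices of the special actions. To view it as an allocation problem with bundle valuations, take the actions to be feasible allocations in which no agent gets the same bundle twice.

The class is $\rho$-learnable. Given $q$, choose $g$ maximizing $\ip q{b_g}$, try the actions of this group until the special one appears, and keep it. The regret is at most $\epsilon\min\{\tau,L\}\le\rho(\tau)$, by concavity and monotonicity of $\rho$.

Now consider any algorithm. Let $N_g$ be the number of its plays in group $g$, and let $B_g$ count those that are not special. Put $v=(N_g-L)_{g\in[G]}$. The uniform lottery over the special actions shows that $P^*\ge\frac12+\epsilon$. We have $(Hv)_1=0$ and $(Hv)_i=\sum_gH_{ig}N_g$ for $i\ge2$. Moreover, $\|Hv\|_\infty\ge\|Hv\|_2/\sqrt G=\|v\|_2\ge\|v\|_1/\sqrt G$. Hence
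\begin{equation}\label{eq:lb}
TP^*-\min_iX_i\ge\epsilon\sum_gB_g+\frac14\|Hv\|_\infty\ge\epsilon\sum_g\bigl(B_g+|N_g-L|\bigr).
\end{equation}

Choose the special actions independently and uniformly. Fix a group $g$, the algorithm's random bits, and the special actions of the other groups. Until the special action of $g$ is played, the algorithm behaves as if that group had none. Order the actions of $g$ by their first use in this hypothetical run, putting unused actions last. The number $V_g$ of actions that precede the special one is uniform on $\{0,\dots,\lfloor L\rfloor\}$.

If the special action is played, then $B_g\ge V_g$. Otherwise $B_g=N_g$, and $B_g+|N_g-L|\ge L\ge V_g$. Since $L\ge1$, we have $\E[V_g]=\lfloor L\rfloor/2\ge L/4$. By~\eqref{eq:lb}, the regret averaged over the class is at least
\[
\frac{\epsilon T}4=\frac14\min\Bigl\{G\rho(T/G),\ \frac T{4\sqrt G}\Bigr\}\ge\frac1{16}\min\Bigl\{k\rho(T/k),\ \frac T{\sqrt k}\Bigr\}=\frac\Gamma{16}.
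\]

\subsection{Tightness for All $n$ and $T$}

We prove part (b). Let $k^*$ be the least positive integer with $k^*\rho(T/k^*)\ge T/\sqrt{k^*}$. Since $\rho(\tau)\ge\sqrt\tau$, we have $k^*\le\lceil\sqrt T\rceil\le T$.

Suppose that $k^*>n$. Then $\Gamma\ge n\rho(T/n)\ge\sqrt{nT}\ge n$. Lemmas~\ref{lem:boost} and~\ref{lem:targets}(a) and Theorem~\ref{thm:main}, with $\delta=1/T$, give $R_T=O(n\rho(T/n)\ln^2(nT))$. If $T<2J$, the trivial bound $R_T\le T$ gives the same conclusion.

Suppose that $k^*\le n$. Then $\Gamma\ge T/\sqrt{k^*}$, and the case $k^*=1$ is trivial. Otherwise put $k=k^*-1<\sqrt T$ and use the classical reduction. Run $k$ fresh copies of the learner for $\lfloor T/k\rfloor$ rounds each, choosing their weights $q_j$ by exponential weights on the utility totals $S_j$ of the earlier copies. Then
\[
\min_iX_i\ge\sum_j\ip{q_j}{S_j}-O\bigl(T\sqrt{(\ln n)/k}\bigr),\qquad\E\ip{q_j}{S_j}\ge\lfloor T/k\rfloor P^*-\rho(T/k).
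\]
Both $k$ and $k\rho(T/k)$ are at most $T/\sqrt k\le\sqrt2\,\Gamma$. Hence $R_T=O(\Gamma\sqrt{\ln n})$, which finishes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion and Discussion}

We have shown that in any stationary environment, a learner for fixed weighted welfare can be turned into a learner for long-run fairness or long-term constraints. Every regret exponent in $[1/2,1)$ is preserved, and the dependence on the number of agents is optimal up to logarithmic factors.

This optimality is in the worst case over classes of instances. A direct analysis can do better on a particular class; for the plain additive model, the bound of~\cite{HIS} has a better dependence on $n$ than our general one. Our reductions also need a known bound on the learner's regret and the ability to replay its actions.

Three questions remain open. The first is whether fairness at every round can be had with the overhead of Theorem~\ref{thm:main}, and for $\alpha<1$. The second is whether the factor $\ln T$ in the number of blocks is necessary. The third is whether a similar reduction exists when the environment carries a state from one round to the next, as it does when rentals last several rounds.

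\begin{thebibliography}{99}\small
\bibitem{AD} S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{EC}, 2014.
\bibitem{ADL} S. Agrawal, N. R. Devanur, and L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. In \emph{COLT}, 2016.
\bibitem{BKS} A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65(3), 2018.
\bibitem{BS} A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR}, 16, 2015.
\bibitem{BV} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51(4), 2004.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6(1), 1956.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
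\bibitem{CDP} A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv preprint, 2020.
\bibitem{FGM} B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In \emph{WINE}, 2016.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HZWXZ} Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. In \emph{AISTATS}, 2023.
\bibitem{HIS} T. Harada, S. Ito, and H. Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.
\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{ISSS} N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 69(6), 2022.
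\bibitem{KaS} Y. Kawase and H. Sumita. On the max-min fair stochastic allocation of indivisible goods. In \emph{AAAI}, 2020.
\bibitem{KeS} T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In \emph{COLT}, 2020.
\bibitem{KY} P. Klein and N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44(4), 2015.
\bibitem{LV06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.
\bibitem{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.
\bibitem{MBDDS} S. Miryoosefi, K. Brantley, H. Daum\'e III, M. Dud\'ik, and R. Schapire. Reinforcement learning with convex constraints. In \emph{NeurIPS}, 2019.
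\bibitem{PJA} S. Pokhriyal, S. Jain, and V. Aggarwal. Multi-agent combinatorial-multi-armed-bandit framework for the submodular welfare problem under bandit feedback. arXiv:2602.16183, 2026.
\bibitem{PSZ} A. D. Procaccia, B. Schiffer, and S. Zhang. Honor among bandits: No-regret learning for online fair division. In \emph{NeurIPS}, 2024.
\bibitem{SS} K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In \emph{NeurIPS}, 2021.
\bibitem{SX} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 47(3), 2022.
\bibitem{SSF} A. Slivkins, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. In \emph{COLT}, 2023.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35(1), 2010.
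\bibitem{ZODS} T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. In \emph{NeurIPS}, 2021.
\bibitem{ZVL} M. Zhang, R. Deo-Campo Vuong, and H. Luo. No-regret learning for fair multi-agent social welfare optimization. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\end{document}
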